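# Identification of time-changed Lévy processes with dependent components via singular jump directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy process in $\mathbb R^d$, $d\ge2$, with finite variance is run on an independent clock and observed at a fixed frequency. Only the mean of the clock is known. The Lévy measure is known to be identifiable when the components are independent. We show that the relevant property is singularity of the jump directions. Among locally stable processes with index in $(1,2]$, any two representations of the law of one increment have Lévy measures that agree, up to one nonnegative factor, on all cones of Lebesgue measure zero. On every cone of positive measure this can fail. For a single hyperplane, infinite variation in the normal direction suffices. Consequently, the triplet and the law of the clock increment are identified among processes whose components never all jump together, provided, for example, that the covariance is nonsingular, the components have infinite variation, and two of them also jump alone. Under ergodicity and moment bounds, a convex programme in which the clock does not appear is then consistent. For jump diffusions with summable jumps, we also estimate normalized functionals of the jumps that miss a given component, allowing for unknown jumps of all components together. The rates are minimax in the logarithmic regime.

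## 1. Introduction

Since Clark (1973), random clocks have been used to describe the changing activity of a market. The time-changed Lévy processes $Y_t=L_{\mathcal T(t)}$ of Carr et al. (2003) combine such a clock with jumps. In several dimensions these models have two sources of dependence. The components share the clock $\mathcal T$, and the components of $L$ may be correlated or jump together. Both mechanisms make large increments occur simultaneously. This paper asks how far they can be told apart when $Y$ is sampled at a fixed frequency and neither is specified parametrically.

Belomestny (2011) showed that the Lévy densities can be estimated under an unknown clock if $d\ge2$ and the components of $L$ are independent. The clock is then the only source of dependence, and correlation within $L$ is treated as a misspecification (Remark 3.1 there). The same paper shows that identification fails for $d=1$.

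Related work uses more information or has a different target. Belomestny and Schoenmakers (2014) and Sauri and Veraart (2015) recover the clock when $L$ is known. Belomestny and Trabs (2018) estimate a general diffusion matrix using additional information on the clock. Belomestny and Panov (2013) estimate the index of jump activity. Figueroa-López (2009) and Bull (2014) work at high frequency. We know of no published result that identifies the joint jumps of dependent components under an unknown clock at low frequency.

Independence forces the Lévy measure onto the coordinate axes. Our main result, Theorem 2.1, shows that for locally stable processes of index greater than one it only matters that the axes form a cone of measure zero. On all such cones, known or not, the Lévy measure is determined up to one factor, whatever the clock and the remaining jumps are. No cone of positive measure has this property (Proposition 2.5). For hyperplanes, local stability can be replaced by much weaker conditions (Theorem 2.2).

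Call a jump *systemic* if it moves all $d$ components. Under the activity and nondegeneracy conditions of Theorem 2.3, the whole model is identified as soon as systemic jumps are excluded. The Brownian parts may be correlated, every proper subset of the components may jump together, and no pair of components need be independent.

The formula for subordination suggests why singularity matters. If $L_t$ has a density for every $t>0$ and $S$ is an independent subordinator with drift $c$ and Lévy measure $\Pi$, then $L\circ S$ has Lévy measure

$$
c\,\nu+\int_0^\infty \mathbb P(L_t\in\cdot)\,\Pi(dt)\tag{1.1}
$$

[Sato (1999), Theorem 30.1]. The second term is absolutely continuous. However, we cannot assume that two representations of the same data are related by subordination, and nothing is assumed about the regularity of the clocks.

We therefore eliminate the clocks. What remains is that the two characteristic exponents have parallel gradients. This is the ratio identity of Belomestny (2011) written without independence, and it resembles the cross-relation of blind multichannel deconvolution [Xu et al. (1995)]. We read it as a nonlocal equation for the difference of two Lévy measures and prove that it forces absolute continuity in the angular variable. The idea that a linear equation constrains the singular part of a measure is familiar from De Philippis and Rindler (2016), although our proof does not use their theorem.

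Section 2 contains the model and the identification results. Section 3 defines two estimators, and Section 4 gives their consistency, rates and a lower bound. The proofs are in Section 5, with three auxiliary lemmas in Section 6.

## 2. Main setup

### 2.1. Time-changed Lévy processes

Throughout, $d\ge2$ and all Lévy processes denoted by $L$ or $\widetilde L$ have finite variance. The exponent of $L$ is

$$
\psi(u)=ib^\top u-\tfrac12u^\top\Sigma u+\int\big(e^{iu^\top x}-1-iu^\top x\big)\,\nu(dx).
$$

A *model* is a pair $(L,\mathcal T)$ in which $L$ is not deterministic and the clock satisfies:

**(AT)** $\mathcal T$ is nondecreasing, starts at zero and is independent of $L$. The sequence $T_j=\mathcal T(j\Delta)-\mathcal T((j-1)\Delta)$ is stationary, and $\mathrm ET_1=\Delta$.

We observe $Z_j=Y_{j\Delta}-Y_{(j-1)\Delta}$, $j=1,\dots,n$, for a fixed $\Delta>0$. With $\mathcal L(z)=\mathrm Ee^{-zT_1}$, the characteristic function of $Z_1$ satisfies

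$$
\phi(u)=\mathcal L(-\psi(u)),\qquad \nabla\phi(u)=-\mathcal L'(-\psi(u))\,\nabla\psi(u).\tag{2.1}
$$

We write $\mathbf F[m](u)=\int e^{iu^\top x}m(dx)$, and $v\wedge w=(v_kw_l-v_lw_k)_{k,l}$ for $v,w\in\mathbb C^d$. Objects belonging to a second process carry a tilde.

### 2.2. Statistical problem

We want to know which features of $(b,\Sigma,\nu)$ are determined by $\phi$. By (2.1),

$$
\nabla\phi\wedge\nabla\psi=0.\tag{2.2}
$$

Call $L$ and $\widetilde L$ *compatible* if

$$
\nabla\psi\wedge\nabla\widetilde\psi=0\quad\text{on }\mathbb R^d.\tag{2.3}
$$

By Lemma 6.1, **if two models give the same law of $Z_1$, then their Lévy processes are compatible**. We state the theorems for compatible pairs, because this stronger form is needed for estimation.

### 2.3. Specification analysis

A *cone* is a Borel set invariant under multiplication by positive numbers. It is a *null cone* if it has Lebesgue measure zero. Countable unions of proper linear subspaces are null cones. Every set of Hausdorff dimension less than $d-1$ is contained in one.

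For $1\le\beta<2$, let $\mathfrak R_\beta$ be the class of functions

$$
\rho(u)=ib_\rho^\top u+\int\big(e^{iu^\top x}-1-iu^\top x\big)\,\nu_\rho(dx),
$$

where $b_\rho\in\mathbb R^d$ and $\nu_\rho$ is a signed Radon measure on $\mathbb R^d\setminus\{0\}$ with $\int\min(|x|^\beta,|x|)\,|\nu_\rho|(dx)<\infty$. We call $L$ *locally stable of index* $\alpha\in(1,2]$ if the following holds.

**(AS)** $\psi=\psi_\alpha+\rho$, where $\psi_\alpha$ is the exponent of a strictly $\alpha$-stable law, $\operatorname{Re}\psi_\alpha(u)<0$ for $u\ne0$, and $\rho\in\mathfrak R_\beta$ for some $\beta<\alpha$.

This covers every process with nonsingular $\Sigma$ whose jumps have Blumenthal–Getoor index less than two. It also covers exponentially tempered stable processes of index $\alpha>1$ whose spectral measure spans $\mathbb R^d$, with arbitrary jumps of lower index added. No smoothness of $\nu$ is required.

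**Theorem 2.1.** *Let $L$ and $\widetilde L$ be compatible and locally stable, with indices $2\ge\alpha\ge\widetilde\alpha>1$. There is a constant $c\ge0$, positive exactly when $\alpha=\widetilde\alpha$, such that*

$$
\widetilde\Sigma=c\,\Sigma\qquad\text{and}\qquad\widetilde\nu|_C=c\,\nu|_C\quad\text{for every null cone }C.
$$

*If $\nu$ and $\widetilde\nu$ are each carried by a null cone, then $c>0$ and $\widetilde\psi=c\psi$.*

For a hyperplane $H=\xi^\perp$, $\xi\neq0$, either of the following conditions can replace (AS).

**(AV1)** The process $\xi^\top L$ has infinite variation.

**(AV2)** Both $L$ and $\widetilde L$ have finite variation, and $|L_1|$, $|\widetilde L_1|$ have a finite exponential moment. The Lévy measures of $\xi^\top L$ and $\xi^\top\widetilde L$ are absolutely continuous, and the first is infinite.

Note that (AV1) places no restriction on $\widetilde L$.

**Theorem 2.2.** *Let $L$ and $\widetilde L$ be compatible, and let* (AV1) *or* (AV2) *hold. Then one of the measures $\nu|_H$, $\widetilde\nu|_H$ is a nonnegative multiple of the other.*

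Let $H_k=\{x:x_k=0\}$. Then $L$ has no systemic jumps when $\nu$ is carried by $H_1\cup\dots\cup H_d$. We say that component $k$ *has jumps of its own* if $\nu$ charges the $k$th coordinate axis.

**Theorem 2.3.** *Let $L$ and $\widetilde L$ be compatible and have no systemic jumps, and let $\operatorname{Cov}(L_1)$ be nonsingular. Assume one of the following:*

*(a) every component of $L$ has a nonzero Brownian part;*

*(b) every component of $L$ has infinite variation, and two have jumps of their own;*

*(c)* (AV2) *holds for every coordinate vector $\xi$, and two components of $L$ have jumps of their own.*

*Then $\widetilde\psi=c\psi$ for some $c\ge0$.*

Case (b) allows normal inverse Gaussian margins, and case (c) allows variance gamma margins.

**Corollary 2.4.** *Let two models give the same law of $Z_1$. Suppose that their Lévy processes are locally stable with Lévy measures carried by null cones, or that they satisfy the assumptions of Theorem 2.3. Then their triplets coincide, and $T_1$ and $\widetilde T_1$ have the same law.*

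The next statement shows that null cones are exactly the cones on which the conclusion of Theorem 2.1 always holds.

**Proposition 2.5.** *Let $C$ be a cone of positive Lebesgue measure. There are two models, both locally stable of index two, that give the same process $Y$ and for which $\nu|_C$ and $\widetilde\nu|_C$ are linearly independent.*

**Discussion.** The factor in Theorem 2.2 can be zero. Suppose that $L_t$ has a density for all $t>0$ and that $\mathcal T$ is a driftless subordinator with finite variance. Then $Y$ is itself a Lévy process on the trivial clock, and by (1.1) its Lévy measure charges no hyperplane. Thus the absence of systemic jumps is an identifying assumption. It attributes to the clock the simultaneous jumps that a clock can produce.

Equation (2.3) alone cannot give much more. Standard Brownian motion is compatible with the same motion plus uniform jumps on a sphere, since both exponents are radial. So null cones cannot be replaced by null sets in Theorem 2.1. Further, for $d=3$ and $q(u)=\frac13\sum_ke^{iu_k}$, the compound Poisson exponents $q-1$ and $q^2-1$ are compatible and have no systemic jumps. So Theorem 2.3 needs some activity condition. We do not claim that these pairs arise from two models with the same law.

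## 3. Estimation

### 3.1. Main ideas

Put $\widehat\phi(u)=n^{-1}\sum_{j=1}^ne^{iu^\top Z_j}$. Equation (2.2) is linear in the triplet and does not contain the clock. The absence of systemic jumps is a linear constraint as well. Minimum distance estimation, used for a deterministic clock by Neumann and Reiß (2009), therefore becomes a convex problem.

If systemic jumps are allowed, we aim at $\nu|_{H_1}$ up to scale. Jumps with $x_1\ne0$ are averaged out at high frequencies in the first coordinate, while jumps in $H_1$ are not. We therefore evaluate the ratio $\partial_2\phi/\partial_1\phi$ far out along the first axis.

### 3.2. Algorithm

*Without systemic jumps.* Let $\mathfrak N(K)$ be the convex set of exponents without systemic jumps such that

$$
|b|\le K,\qquad\int|x|^3\nu(dx)\le K,\qquad\operatorname{tr}\Sigma+\int|x|^2\nu(dx)=1.
$$

**Step 1.** Let $\widehat\psi_0$ be any minimizer over $g\in\mathfrak N(K)$ of the convex quadratic functional

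$$
Q_n(g)=\int_{\mathbb R^d}\big|\nabla\widehat\phi(u)\wedge\nabla g(u)\big|^2e^{-|u|^2}du.
$$

**Step 2.** Put $\widehat M=-\nabla^2\widehat\psi_0(0)$. Let $\widehat\tau$ be the smallest eigenvalue of $(n\Delta)^{-1}\widehat M^{-1}\sum_jZ_jZ_j^\top$, with $\widehat\tau=0$ if $\widehat M$ is singular. Set $\widehat\psi=\widehat\tau\,\widehat\psi_0$.

*With systemic jumps.* Write $x=(x_1,x')$ and $u=(t,v)$. Fix a real nonzero $\chi\in C_c^\infty(\mathbb R^{d-1}\setminus\{0\})$, and define $\check\chi$ by $\chi=\mathbf F[\check\chi]$. For $\Sigma_{11}>0$ the target is the scale-free functional

$$
\vartheta=\frac1{\Sigma_{11}}\int_{H_1}x_2\,\chi(x')\,\nu(dx).
$$

Every smooth function with compact support in $H_1\setminus\{0\}$ is a finite sum of functions $x_j\chi_j(x')$, so this form is no restriction. Fix a smooth probability density $\mathcal K$ supported in $[1,2]$ and a frequency level $U$. Here $K\ge1$ is the constant of the class defined in Section 4.2.

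**Step 1.** Let $\widehat R(u)$ be the projection of $\partial_2\widehat\phi(u)/\partial_1\widehat\phi(u)$ onto the disc $\{|z|\le2K^2\}$. Put $\widehat R(u)=0$ if the denominator vanishes.

**Step 2.** Set

$$
\widehat\vartheta=\operatorname{Re}\int_{|v|\le\sqrt U}\int_U^{2U}it\,\widehat R(t,v)\,\check\chi(v)\,\frac{\mathcal K(t/U)}U\,dt\,dv.\tag{3.1}
$$

## 4. Asymptotic analysis

### 4.1. Consistency

**Theorem 4.1.** *Let $(T_j)$ be ergodic with $\mathrm ET_1^2<\infty$. Suppose that $\operatorname{Cov}(L_1)$ is nonsingular, that $\psi/\operatorname{tr}\operatorname{Cov}(L_1)\in\mathfrak N(K)$, and that $L$ satisfies condition (a) or (b) of Theorem 2.3. Then, almost surely, $\widehat\psi\to\psi$ locally uniformly, together with the derivatives of order one and two.*

In particular, $\int f\,d\widehat\nu\to\int f\,d\nu$ for every bounded continuous $f$ that vanishes near the origin. The estimator is not told which groups of components jump together.

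### 4.2. Rates of convergence

A rate for $\vartheta$ requires a bound on the jumps that nearly miss the first component. For $0<\theta\le1$ and $K\ge1$, let $\mathfrak C(\theta,K)$ be the class of triplets with $|b|\le K$, $K^{-1}I\le\Sigma\le KI$ and

$$
\int(|x|+|x|^2)\,\nu(dx)\le K,\qquad\int_{0<|x_1|\le\varepsilon}|x|\,\nu(dx)\le K\varepsilon^\theta\quad(\varepsilon>0).
$$

Define

$$
\lambda(U)=\inf\big\{|\mathcal L'(z)|:\ U^2/(4K)\le|z|\le4KU^2,\ |\arg z|\le\pi/4\big\}.
$$

**Theorem 4.2.** *Let $\mathrm ET_1^2<\infty$, and let $(T_j)$ have summable strong mixing coefficients. There are constants $C$ and $U_0$ such that, for all $n$ and all $U\ge U_0$,*

$$
\sup_{\mathfrak C(\theta,K)}\mathrm E|\widehat\vartheta-\vartheta|\le C\Big(U^{-\theta}+\frac1{\sqrt n\,\lambda(U)}\Big).
$$

Suppose that one of the following bounds holds for large $|z|$ with $|\arg z|\le\pi/4$. The theorem then gives these rates, where $c$ is a sufficiently small constant.

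| Lower bound on $\lvert\mathcal L'(z)\rvert$ | Choice of $U$ | Rate |
|---|---|---|
| $\gtrsim\lvert z\rvert^{-\mu}$ | $n^{1/(2\theta+4\mu)}$ | $n^{-\theta/(2\theta+4\mu)}$ |
| $\gtrsim\exp(-\mu\lvert z\rvert^\eta)$ | $(c\log n)^{1/(2\eta)}$ | $(\log n)^{-\theta/(2\eta)}$ |

Gamma clocks belong to the first row. Inverse Gaussian clocks belong to the second, with $\eta=1/2$.

### 4.3. Lower bounds

**Theorem 4.3.** *Let the clock satisfy* (AT) *and $|\mathcal L'(z)|\lesssim\exp(-\mu'z^\eta)$ for large real $z$, where $\mu',\eta>0$. Then*

$$
\liminf_{n\to\infty}\ (\log n)^{\theta/(2\eta)}\inf_{\widetilde\vartheta}\ \sup_{\mathfrak C(\theta,K)}\mathrm E|\widetilde\vartheta-\vartheta|>0.
$$

*The infimum may be taken over all estimators that use $T_1,\dots,T_n$ as well as $Z_1,\dots,Z_n$.*

### 4.4. Discussion

When the upper and lower bounds on $\mathcal L'$ hold with the same $\eta$, the logarithmic rate is minimax, and even observing the clock would not improve it. We do not claim that the polynomial rate is optimal.

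Two questions remain open. The first is whether Theorem 2.1 extends to indices $\alpha\le1$, where we treat only hyperplanes. The second is whether complete monotonicity of $\mathcal L$, which (2.3) discards, identifies the Lévy measure on null sets such as spheres.

## 5. Proofs of the main results

### 5.1. Proof of Theorem 2.1

*Step 1: the leading parts.* Every $\rho\in\mathfrak R_\beta$ satisfies $|\nabla\rho(u)|\le C(1+|u|^{\beta-1})$.

Suppose that $\widetilde\alpha=\alpha$. Replace $u$ by $\lambda u$ in (2.3), divide by $\lambda^{2\alpha-2}$ and let $\lambda\to\infty$. This gives $\nabla\psi_\alpha\wedge\nabla\widetilde\psi_\alpha=0$. Contracting with $u$ and using Euler's identity, we get

$$
\psi_\alpha\nabla\widetilde\psi_\alpha=\widetilde\psi_\alpha\nabla\psi_\alpha.
$$

Hence $\widetilde\psi_\alpha/\psi_\alpha$ is a constant $c$ on the connected set $\mathbb R^d\setminus\{0\}$. The constant is real because $\psi_\alpha(-u)=\overline{\psi_\alpha(u)}$, and likewise for $\widetilde\psi_\alpha$. It is positive because both real parts are negative.

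If $\widetilde\alpha<\alpha$, put $c=0$. In both cases $\widetilde\Sigma=c\Sigma$, and there is $\beta\in[1,\alpha)$ such that $\rho$ and

$$
\Psi=\widetilde\psi-c\psi
$$

belong to $\mathfrak R_\beta$. We must show that $\nu_\Psi=\widetilde\nu-c\nu$ vanishes on every null cone.

*Step 2: an equation for $\nu_\Psi$.* Fix $j$. By (2.3), $\partial_k\psi\,\partial_j\Psi=\partial_j\psi\,\partial_k\Psi$ for all $k$. Multiply by $u_k$, sum over $k$ and insert $\psi=\psi_\alpha+\rho$:

$$
\alpha\psi_\alpha\,\partial_j\Psi=\sum_ku_k\big(\partial_k\Psi\,\partial_j\psi_\alpha+\partial_k\Psi\,\partial_j\rho-\partial_k\rho\,\partial_j\Psi\big).\tag{5.1}
$$

Define a distribution $m_k^\rho$ by $\partial_k\rho=i\mathbf F[m_k^\rho]$. Explicitly,

$$
(m_k^\rho*g)(y)=b_{\rho,k}\,g(y)+\int x_k\big(g(y-x)-g(y)\big)\,\nu_\rho(dx).\tag{5.2}
$$

Away from the origin it equals $x_k\nu_\rho$. Define $m_k^\Psi$ in the same way.

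Let $p_s$ be the density with $\mathbf F[p_s]=e^{s\psi_\alpha}$, and put $q_s(x)=x_jp_s(x)/s$. Then $i\mathbf F[q_s]=e^{s\psi_\alpha}\partial_j\psi_\alpha$. Multiplying (5.1) by $e^{s\psi_\alpha}$ and inverting the Fourier transform gives

$$
-\alpha\,\partial_sp_s*m_j^\Psi=\sum_k\partial_kq_s*m_k^\Psi+\sum_k\partial_kp_s*\big(m_k^\Psi*m_j^\rho-m_k^\rho*m_j^\Psi\big).\tag{5.3}
$$

We shall integrate this identity over $0<s<1$.

*Step 3: estimates away from the origin.* Fix $r>0$ and $\gamma\in(\beta,\alpha)$. Put $\Omega=\{|x|>3r\}$ and $\ell=s^{1/\alpha}$. For a family $(g_s)_{0<s\le1}$, write $g_s=O_*(\ell^p)$ if

$$
\|\partial^{\mathbf k}g_s\|_{L^1}\le C_{\mathbf k}\,\ell^{\,p-|\mathbf k|}\quad\text{for every multi-index }\mathbf k.
$$

Let $\Gamma$ be smooth, equal to zero on $\{|x|\le r/2\}$ and to one on $\{|x|\ge r\}$. By Lemma 6.3,

$$
p_s=O_*(1),\qquad\Gamma p_s=O_*(\ell^\gamma),\qquad\Gamma q_s=O_*(\ell^{\gamma-\alpha}),\tag{5.4}
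$$

$$
\|q_s\|_{L^1}+\|x^\top\nabla q_s\|_{L^1}\le C\ell^{1-\alpha}.\tag{5.5}
$$

Split each $m_k$ into a *far* part, its restriction to $\{|x|>r\}$, and a *near* part, supported in $\{|x|\le r\}$. A derivative lowers the exponent $p$ by one. Convolution with a far part, which is a finite measure, preserves $p$. Convolution with a near part lowers $p$ by at most $\beta-1$. This follows from (5.2) and the bound

$$
\|g_s(\cdot-x)-g_s\|_{L^1}\le C\ell^p\min(1,|x|/\ell)\le C\ell^p(|x|/\ell)^{\beta-1},
$$

applied also to the derivatives of $g_s$.

The right-hand side of (5.3) now splits into four kinds of terms.

1. Terms of the second sum with at most one near factor are $O_*(\ell^{-\beta})$.

2. In terms of the second sum with two near factors, we may replace $p_s$ by $\Gamma p_s$ without changing their values on $\Omega$. Their norm in $L^1(\Omega)$ is therefore $O(\ell^{\gamma+1-2\beta})=O(\ell^{-\beta})$.

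3. In the near terms of the first sum, we may likewise replace $q_s$ by $\Gamma q_s$. Their norm in $L^1(\Omega)$ is $O(\ell^{\gamma-\beta-\alpha})$.

4. Let $\sigma$ be the restriction of $\nu_\Psi$ to $\{|x|>r\}$. At a point $y$, the far terms of the first sum add up to
$$
\int x^\top\nabla q_s(y-x)\,\sigma(dx)=y^\top\nabla(q_s*\sigma)(y)-\big((x^\top\nabla q_s)*\sigma\big)(y).
$$
By (5.5), both $q_s*\sigma$ and $(x^\top\nabla q_s)*\sigma$ have $L^1$ norm $O(\ell^{1-\alpha})$.

All these exponents exceed $-\alpha$, so all the bounds are integrable over $0<s<1$.

Integrate (5.3) over $(s_0,1)$ and let $s_0\to0$. The left-hand side converges in the sense of distributions to $\alpha(m_j^\Psi-p_1*m_j^\Psi)$, and $p_1*m_j^\Psi\in L^1$. Hence there are $f_0,f_1\in L^1(\Omega)$ such that

$$
x_j\nu_\Psi=f_0+x^\top\nabla f_1\quad\text{as distributions on }\Omega.\tag{5.6}
$$

*Step 4: null cones.* Let $\chi\in C_c^\infty(\Omega)$, and let $G$ be smooth on $\mathbb R^d\setminus\{0\}$ and homogeneous of degree zero. Since $x^\top\nabla G=0$, testing (5.6) with $G\chi$ gives

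$$
\int G\chi\,x_j\,d\nu_\Psi=\int G\,\big(\chi f_0-f_1\operatorname{div}(x\chi)\big)\,dx.
$$

Both sides are integrals of $G$ against finite measures on the unit sphere. The identity therefore extends to all bounded Borel $G$ that are homogeneous of degree zero.

If $G$ is the indicator of a null cone $C$, the right-hand side vanishes. Since $\chi$, $r$ and $j$ were arbitrary, $\nu_\Psi|_C=0$.

Finally, suppose that both Lévy measures are carried by null cones. The union of these cones is a null cone, so $\widetilde\nu=c\nu$. By (AS), no nonzero projection of $L$ or $\widetilde L$ is deterministic. Thus $c>0$ and $\operatorname{Cov}(L_1)$ is nonsingular. Lemma 6.2(ii) gives $\widetilde\psi=c\psi$. ∎

### 5.2. Proof of Theorem 2.2

*Under* (AV1). Write $x_w=w^\top x$ for $w\in\mathbb R^d$. Put $\kappa_\varepsilon(t)=\tanh(t/\varepsilon)$ and

$$
V_\xi(\varepsilon)=\varepsilon^{-1}\xi^\top\Sigma\xi+\int x_\xi\,\kappa_\varepsilon(x_\xi)\,\nu(dx).
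$$

As $\varepsilon\to0$, we have $\varepsilon V_\xi(\varepsilon)\to\xi^\top\Sigma\xi$, and (AV1) means that $V_\xi(\varepsilon)\to\infty$. We prove the more precise statement

$$
\nu|_H=a\,(\nu+\widetilde\nu)|_H\quad\text{for every limit point }a\text{ of }\frac{V_\xi(\varepsilon)}{V_\xi(\varepsilon)+\widetilde V_\xi(\varepsilon)}.\tag{5.7}
$$

The operator

$$
A_wh(y)=b_wh(y)+w^\top\Sigma\nabla h(y)+\int x_w\big(h(y+x)-h(y)\big)\,\nu(dx)
$$

multiplies $e^{iu^\top y}$ by $-iw^\top\nabla\psi(u)$. By (2.3) and Fourier inversion,

$$
A_\xi\widetilde A_\zeta h(0)=\widetilde A_\xi A_\zeta h(0),\qquad h\in C_c^\infty(\mathbb R^d),\ \zeta\in\mathbb R^d.\tag{5.8}
$$

Let $\chi\in C_c^\infty(\mathbb R^d)$ vanish on $\{|y|\le3r\}$. Take $h=k\chi$, where $k(y)=\kappa_\varepsilon(y_\xi)$.

Write $A_w=A_w^0+A_w^1$, where $A_w^0$ contains the Gaussian term and the jumps with $|x|\le r$. Split $\widetilde A_w$ in the same way. All these operators commute, and those with superscript 1 are bounded in the supremum norm.

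By the product rule and $|k|\le1$,

$$
A_w^0h=\chi\,A_w^0k+O(1),\tag{5.9}
$$

uniformly in $y$ and $\varepsilon$.

We have $|t\kappa_\varepsilon'(t)|\le1$, so $t\kappa_\varepsilon(t)$ is 2-Lipschitz. Hence $|t(\kappa_\varepsilon(t+x)-\kappa_\varepsilon(t))|\le3|x|$, and

$$
|y_\xi\,A_w^0k(y)|\le C.\tag{5.10}
$$

Moreover, $|x|\min(2,|x|/\varepsilon)\le Cx\kappa_\varepsilon(x)$ for real $x$. Therefore

$$
0\le A_\xi^0k\le CV_\xi(\varepsilon)\ \text{ on }\mathbb R^d,\qquad A_\xi^0k=V_\xi(\varepsilon)+O(1)\ \text{ on }H.\tag{5.11}
$$

The same bounds hold for $\widetilde L$.

Now expand the left-hand side of (5.8) into four terms. The support of $\chi$ gives $A_\xi^0\widetilde A_\zeta^0h(0)=0$, and boundedness gives $A_\xi^1\widetilde A_\zeta^1h(0)=O(1)$. Since $\widetilde A_\zeta^0h(0)=0$, the bounds (5.9) and (5.10) give

$$
A_\xi^1\widetilde A_\zeta^0h(0)=\int_{|y|>r}y_\xi\,\widetilde A_\zeta^0h(y)\,\nu(dy)=O(1).
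$$

The remaining term is

$$
\widetilde A_\zeta^1A_\xi^0h(0)=\int y_\zeta\,\chi(y)\,A_\xi^0k(y)\,\widetilde\nu(dy)+O(1).
$$

Divide by $V_\xi+\widetilde V_\xi$, and let $\varepsilon\to0$ along a sequence on which the ratio in (5.7) tends to $a$. By (5.10) and (5.11), the function $A_\xi^0k/(V_\xi+\widetilde V_\xi)$ converges boundedly and pointwise to $a\mathbf 1_H$. Treating the right-hand side of (5.8) in the same way, we obtain

$$
a\int_Hy_\zeta\,\chi\,d\widetilde\nu=(1-a)\int_Hy_\zeta\,\chi\,d\nu.
$$

As $\zeta$, $\chi$ and $r$ are arbitrary, (5.7) follows.

*Under* (AV2). The argument follows the pattern of the characterization theorem for regular variation [Bingham et al. (1987), Section 1.4].

Rotate so that $H=H_1$, and put $z(t)=\psi(t,0)$. This function is unbounded as $t\to\infty$, because the first component has an infinite Lévy measure. For some drift vector $b'$,

$$
\psi(t,v)-z(t)=iv^\top b'+\int e^{itx_1}\big(e^{iv^\top x'}-1\big)\,\nu(dx).
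$$

This is holomorphic in $v$ in a tube around $\mathbb R^{d-1}$, and (2.3) extends to that tube. By the Riemann–Lebesgue lemma and Vitali's theorem, it converges locally uniformly, as $t\to\infty$, to

$$
\psi_H(v)=iv^\top b'+\int_H\big(e^{iv^\top x'}-1\big)\,\nu(dx).
$$

Define $\widetilde\psi_H$ in the same way. If $\psi_H\equiv0$, then $\nu|_H=0$ and there is nothing to prove.

Otherwise choose a complex line $v(s)=v_0+sw$ along which $\psi_H$ has a nonzero derivative at $s=0$. Put $a_0=\psi_H(v_0)$. By the inverse function theorem and locally uniform convergence, there is $\varrho>0$ with the following property. For all large $t$, the relations

$$
\widetilde\psi(t,v(s))=g_t\big(\psi(t,v(s))-z(t)\big),\qquad\widetilde\psi_H(v(s))=g\big(\psi_H(v(s))\big),
$$

with $s$ small, define holomorphic functions $g_t$ and $g$ on $D=\{|a-a_0|<3\varrho\}$. Moreover, $g_t'\to g'$ locally uniformly on $D$.

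If $s(t)$ solves $\psi(t,v(s))=z$ for a fixed $z$, then (2.3) gives $\frac d{dt}\widetilde\psi(t,v(s(t)))=0$. Thus $g_t(z-z(t))$ is constant in $t$ as long as $z-z(t)\in D$.

Fix $\varrho'\in(0,\varrho)$, and let $t'$ be the first time after $t$ at which $|z(t')-z(t)|=\varrho'$. Then

$$
g_{t'}\big(a+z(t)-z(t')\big)=g_t(a),\qquad|a-a_0|<\varrho.
$$

Differentiate at $a_0$ and let $t\to\infty$ along a subsequence. We find $\zeta$ with $|\zeta|=\varrho'$ and $g'(a_0+\zeta)=g'(a_0)$. Since $\varrho'$ was arbitrary, $g'$ is a constant $c$.

In the limit, (2.3) also gives $\nabla\psi_H\wedge\nabla\widetilde\psi_H=0$. So near $v_0$ the function $\widetilde\psi_H$ is constant on the level sets of $\psi_H$, and $\widetilde\psi_H=g(\psi_H)$ on a full neighbourhood of $v_0$. By analytic continuation, $\widetilde\psi_H-c\psi_H$ is constant. Hence $\widetilde\nu|_H=c\,\nu|_H$, and $c\ge0$ unless both measures vanish. ∎

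### 5.3. Proof of Theorem 2.3

Put $\bar\nu=\nu+\widetilde\nu$ and $\bar\Sigma=\Sigma+\widetilde\Sigma$. By Lemma 6.2(ii), it suffices to find $a>0$ with $\nu=a\bar\nu$ and $\Sigma=a\bar\Sigma$.

By Lemma 6.2(i), $\Sigma=a_0\bar\Sigma$ for some $a_0\in[0,1]$. If $\bar\Sigma_{kk}>0$, then the ratio in (5.7) for the $k$th coordinate vector tends to $a_0$.

*Case (a).* Here $a_0>0$, and (5.7) gives $\nu=a_0\bar\nu$ on every $H_k$. These hyperplanes carry $\bar\nu$.

*Case (b).* Suppose that $\nu$ charges the first two axes. Each $H_k$ contains one of them. So the ratio in (5.7) has a limit $a_k>0$, and $\nu=a_k\bar\nu$ on $H_k$.

If $d\ge3$, then $H_3$ contains both axes, and every $a_k$ equals $a_3$.

Let $d=2$. If $\bar\Sigma_{11}=0$, then the ratio for the first coordinate involves only jumps with $x_1\ne0$. These lie in $H_2$, so $a_1=a_2$. The case $\bar\Sigma_{22}=0$ is symmetric. If both diagonal entries are positive, then $a_1=a_0=a_2$.

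Thus all $a_k$ have a common value $a$. If $\bar\Sigma\ne0$, some $\bar\Sigma_{kk}$ is positive, and then $a_0=a$.

*Case (c).* There are no Gaussian parts. For $d\ge3$, Theorem 2.2 gives a factor on each $H_k$, and these factors agree as in case (b).

For $d=2$, both processes have independent components, and (2.3) reads

$$
\psi_1'(u_1)\widetilde\psi_2'(u_2)=\widetilde\psi_1'(u_1)\psi_2'(u_2).
$$

Neither $\psi_1'$ nor $\psi_2'$ vanishes identically. Separating variables, as in Belomestny (2011), gives $\widetilde\psi=c\psi$. ∎

### 5.4. Proofs of Corollary 2.4 and Proposition 2.5

For the corollary, Lemma 6.1 and the theorems give $\widetilde\psi=c\psi$, after interchanging the models if necessary. Here $c>0$, since $\widetilde L$ is not deterministic.

Thus $\mathcal L(z)=\widetilde{\mathcal L}(cz)$ on the range of $-\psi$, which has an accumulation point in the open right half-plane. So $T_1$ and $c\widetilde T_1$ have the same law. Comparing means gives $c=1$. ∎

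For the proposition, take $x_0\in C\setminus\{0\}$. Let $L$ be a standard Brownian motion plus $x_0$ times an independent standard Poisson process. Let $N$ be another independent standard Poisson process, and put $S_t=(t+N_t)/2$ and $\widetilde L=L\circ S$.

The process $L$ with clock $S$ and the process $\widetilde L$ with the trivial clock give the same $Y$. Both clocks satisfy (AT), and both Lévy processes satisfy (AS) with $\alpha=2$. We have $\nu=\delta_{x_0}$, whereas (1.1) gives

$$
\widetilde\nu=\tfrac12\delta_{x_0}+\mathbb P(L_{1/2}\in\cdot).
$$

The last measure has a positive density, so it charges $C$. ∎

### 5.5. Proof of Theorem 4.1

The functions $g\in\mathfrak N(K)$ satisfy $g(0)=0$ and $|\nabla g(u)|\le K+|u|$. Their second and third derivatives are uniformly bounded. So $\mathfrak N(K)$ is relatively compact in $C^2_{\rm loc}$.

Every limit is a Lévy exponent, and the Lévy measures converge vaguely on $\mathbb R^d\setminus\{0\}$ [Sato (1999), Theorem 8.7]. This preserves the support and third-moment constraints. The other two constraints are conditions on derivatives at zero. Hence $\mathfrak N(K)$ is compact, and $\widehat\psi_0$ exists.

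The sequence $(Z_j)$ is distributed as $(L^{(j)}_{T_j})$, where the $L^{(j)}$ are independent copies of $L$. It is therefore ergodic. The ergodic theorem, Fubini's theorem and the bound $|\nabla\widehat\phi|\le n^{-1}\sum_j|Z_j|$ give

$$
\int|\nabla\widehat\phi-\nabla\phi|^2(K+|u|)^2e^{-|u|^2}du\to0\quad\text{a.s.}
$$

So $Q_n$ converges uniformly on $\mathfrak N(K)$ to the continuous functional $Q$ obtained by replacing $\widehat\phi$ with $\phi$.

Let $\tau=\operatorname{tr}\operatorname{Cov}(L_1)$. By (2.2), $Q(\psi/\tau)=0$. Conversely, if $Q(g)=0$, then Lemma 6.1 and Theorem 2.3 give $g=c\psi$, and the normalization forces $c=1/\tau$. By compactness, $\widehat\psi_0\to\psi/\tau$ in $C^2_{\rm loc}$ almost surely.

Consequently $\widehat M\to M=\operatorname{Cov}(L_1)/\tau$, while

$$
\frac1n\sum_jZ_jZ_j^\top\to\Delta\tau M+\mathrm E[T_1^2]\,bb^\top.
$$

The second summand is positive semidefinite and has rank at most one. Since $d\ge2$, the smallest eigenvalue of $M^{-1}$ times this limit is $\Delta\tau$. Hence $\widehat\tau\to\tau$. ∎

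### 5.6. Proof of Theorem 4.2

Let $U\le t\le2U$ and $|v|\le\sqrt U$, with $U$ large. All bounds below are uniform over $\mathfrak C(\theta,K)$.

*Bias.* We have $\nabla\psi(u)=-\Sigma u+ir(u)$, where

$$
r(u)=b+\int x\,(e^{iu^\top x}-1)\,\nu(dx),\qquad|r|\le3K.
$$

Thus $|\partial_1\psi|\ge U/(2K)$, and $R=\partial_2\psi/\partial_1\psi$ satisfies $|R|\le2K^2$. Expanding the quotient gives

$$
itR(t,v)=it\frac{\Sigma_{21}}{\Sigma_{11}}+P(v)+\frac{r_2(u)}{\Sigma_{11}}-\frac{\Sigma_{21}r_1(u)}{\Sigma_{11}^2}+O\Big(\frac{1+|v|^2}U\Big),
$$

where $P$ is linear with bounded coefficients.

Insert this in (3.1) in place of $it\widehat R$. As $\check\chi$ is a Schwartz function, the remainder contributes $O(U^{-1})$. Extending the integral of the other terms to all $v$ also costs $O(U^{-1})$.

Polynomials in $v$ integrate to zero against $\check\chi$, because $\chi$ vanishes near the origin. The integral of $r_k$ equals

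$$
\int x_k\,\chi(x')\,\mathbf F[\mathcal K](Ux_1)\,\nu(dx).
$$

The part over $H_1$ is $\Sigma_{11}\vartheta$ for $k=2$ and zero for $k=1$. By a dyadic decomposition in $|x_1|$, the rest is at most

$$
C\int_{x_1\ne0}\frac{|x|}{(1+U|x_1|)^2}\,\nu(dx)\le CU^{-\theta}.
$$

So the bias is $O(U^{-\theta})$.

*Stochastic error.* Since $-\psi(u)=\frac12u^\top\Sigma u+O(U)$, this point lies in the region defining $\lambda(U)$. We may assume that $\lambda(U)>0$. By (2.1),

$$
|\partial_1\phi|\ge\frac{U\lambda(U)}{2K},\qquad R=\frac{\partial_2\phi}{\partial_1\phi}.
$$

We claim that

$$
|\widehat R-R|\le C\,\frac{|\nabla\widehat\phi-\nabla\phi|}{|\partial_1\phi|}.
$$

If the numerator on the right is at most $|\partial_1\phi|/2$, this follows by expanding the quotient, because the projection is a contraction. Otherwise it follows from $|\widehat R-R|\le4K^2$.

Given the clock, the summands of $\nabla\widehat\phi$ are independent. Their conditional means $T_je^{T_j\psi}\nabla\psi$ are bounded by $|\nabla\psi|/|\operatorname{Re}\psi|\le C$. The conditional variance formula and the covariance inequality for bounded mixing variables give

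$$
\mathrm E|\nabla\widehat\phi-\nabla\phi|^2\le\frac1n\Big(\mathrm E|Z_1|^2+C+C\sum_{j\ge1}\alpha_T(j)\Big)\le\frac Cn,
$$

where $\alpha_T(j)$ are the mixing coefficients. Since $t\le2U$, the stochastic error in (3.1) has expectation at most $C/(\sqrt n\,\lambda(U))$. ∎

### 5.7. Proof of Theorem 4.3

Let $\varphi$ be a real even Schwartz function with $\mathbf F[\varphi]=1$ on $[-1,1]$. Put $\varphi_U(x)=U\varphi(Ux)$, and denote its positive and negative parts by $\varphi_U^\pm$.

Choose $y'=(y_2,\dots,y_d)$ with $y_2\chi(y')\ne0$. For $\tau=c_0U^{-\theta}$, define

$$
\nu^+=\tau\big(\delta_0+\varphi_U^-\,dx_1\big)\otimes\delta_{y'},\qquad\nu^-=\tau\big(\varphi_U^+\,dx_1\big)\otimes\delta_{y'},
$$

$$
\psi^\pm(u)=-\tfrac12|u|^2+\int(e^{iu^\top x}-1)\,\nu^\pm(dx).
$$

For $U\ge1$,

$$
\int_{0<|x_1|\le\varepsilon}|x|\,d\nu^\pm\le C\tau\min(1,U\varepsilon)\le Cc_0\varepsilon^\theta.
$$

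So both triplets belong to $\mathfrak C(\theta,K)$ if $c_0$ is small. Their values of $\vartheta$ differ by $\tau|y_2\chi(y')|$.

Since $\int\varphi=1$, the measures $\nu^\pm$ have equal mass, and

$$
e^{t\psi^+}-e^{t\psi^-}=t\,\mathbf F[\nu^+-\nu^-]\int_0^1e^{t(w\psi^++(1-w)\psi^-)}\,dw.
$$

The integrand is $e^{-tu_1^2/2}$ times a characteristic function. Let $g_t$ be the centred normal density on $\mathbb R$ with variance $t$. The total variation distance between the two laws of $L_t$ is then at most

$$
t\tau\,\|g_t-\varphi_U*g_t\|_{L^1}\le Ct\,e^{-tU^2/4}.
$$

To check the last inequality, rescale to $U=1$ and time $tU^2$. It is trivial if $tU^2\le1$. Otherwise use $\|f\|_{L^1}\le C\|\mathbf F[f]\|_{H^1}$ and the fact that the Fourier transform vanishes on $[-1,1]$.

Conditioning on the clock, the total variation distance between the two laws of $(T_j,Z_j)_{j\le n}$ is at most

$$
Cn\,\mathrm E\big[T_1e^{-T_1U^2/4}\big]=Cn\,|\mathcal L'(U^2/4)|.
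$$

This tends to zero for $U=(C_1\log n)^{1/(2\eta)}$ with $C_1$ large.

By Le Cam's two-point bound, the maximal risk is at least half the separation of the two values of $\vartheta$, multiplied by one minus this distance. The theorem follows. ∎

## 6. Auxiliary results

### 6.1. Some results on compatible exponents

**Lemma 6.1.** *Let $\phi$ be given by (2.1) for a model $(L,\mathcal T)$, and let $g\in C^1(\mathbb R^d)$ satisfy $\nabla\phi\wedge\nabla g=0$. Then $\nabla\psi\wedge\nabla g=0$. In particular, two models with the same $\phi$ have compatible Lévy processes.*

*Proof.* Suppose that $\nabla\psi\wedge\nabla g\ne0$ on a ball. By (2.1), $\mathcal L'(-\psi)=0$ there.

The set $\{\operatorname{Re}\psi=0\}$ is a proper closed subgroup of $\mathbb R^d$, so it has empty interior. We may therefore assume that $\operatorname{Re}\psi<0$ on the ball.

The zeros of $\mathcal L'$ in the open right half-plane are isolated. Hence $\psi$ is constant on the ball, a contradiction. For the last assertion, apply (2.2) to the second model. ∎

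**Lemma 6.2.** *Let $L$ and $\widetilde L$ be compatible.*

*(i) $\Sigma=a_0(\Sigma+\widetilde\Sigma)$ for some $a_0\in[0,1]$.*

*(ii) If $\operatorname{Cov}(L_1)$ is nonsingular, $\widetilde\Sigma=c\Sigma$ and $\widetilde\nu=c\nu$, then $\widetilde\psi=c\psi$.*

*Proof.* (i) We may assume that $\Sigma+\widetilde\Sigma\ne0$. By dominated convergence, $\lambda^{-1}\nabla\psi(\lambda u)\to-\Sigma u$. So the forms $Q(u)=u^\top\Sigma u$ and $\bar Q(u)=u^\top(\Sigma+\widetilde\Sigma)u$ satisfy $\nabla Q\wedge\nabla\bar Q=0$.

Contracting with $u$ gives $\bar Q\nabla Q=Q\nabla\bar Q$. Thus $Q=a_0\bar Q$ on an open set, and hence everywhere.

(ii) We have $\widetilde\psi(u)-c\psi(u)=iw^\top u$ for some $w\in\mathbb R^d$, and $w\wedge\nabla\psi=0$. Differentiation at zero gives $w\wedge\operatorname{Cov}(L_1)v=0$ for all $v$. Since $d\ge2$, it follows that $w=0$. ∎

### 6.2. Bounds for stable densities

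**Lemma 6.3.** *With the notation of Section 5.1 and $1<\gamma<\alpha$, the bounds (5.4) and (5.5) hold.*

*Proof.* Remove the jumps larger than one from the stable law. The remaining exponent is smooth, its derivatives grow at most polynomially, and its real part is at most $C-c|u|^\alpha$. So $p_1$ is the convolution of a Schwartz density with a compound Poisson law that has a finite moment of order $\gamma$. Hence

$$
\int(1+|x|^\gamma)\,|\partial^{\mathbf k}p_1(x)|\,dx<\infty\quad\text{for all }\mathbf k.\tag{6.1}
$$

By self-similarity,

$$
p_s(x)=\ell^{-d}p_1(x/\ell),\qquad q_s(x)=\ell^{1-d-\alpha}q_1(x/\ell).\tag{6.2}
$$

On the support of $\Gamma$ we have $1+|x|\le C|x|^\gamma$. So (5.4) follows from (6.1), (6.2) and the product rule.

By (6.2), the bound (5.5) follows once $q_1$ and $x^\top\nabla q_1$ are known to be integrable. By (6.1), $q_1\in W^{2,1}$. Differentiating (6.2) at $s=1$ gives

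$$
x^\top\nabla q_1=(1-d-\alpha)\,q_1-\alpha\,\partial_sq_s|_{s=1}.
$$

Finally, $\mathbf F[\partial_sq_s]=\psi_\alpha\mathbf F[q_s]$. By the Lévy–Khintchine formula, the multiplier $\psi_\alpha$ maps $W^{2,1}$ into $L^1$. Hence $x^\top\nabla q_1\in L^1$. ∎
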